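# A SHORT PROOF OF THE EFFICIENCY OF PARTITION-WEIGHTED MONTE CARLO ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Shao (2002) estimated a ratio of normalizing constants by weighting an importance sample over a fixed finite partition. Their main theorem says that estimating the optimal weights leaves the mean squared error asymptotically unchanged. We give a short, complete proof in their setting: two independent i.i.d. samples, an importance ratio with finite variance, and an auxiliary sample whose size is of larger order than that of the importance sample. The key observation is that the estimated weights are exactly optimal for the empirical moments, so the estimator never exceeds the root mean square of the importance ratios. This removes the random denominators from the error analysis. The original definition does not cover samples with empty cells, and we show that several natural conventions for them give the same limit.

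*Key words and phrases:* Bayesian computation, estimated weights, importance sampling, mean squared error, normalizing constant.

## 1. Introduction

Bayes factors and many other quantities in Bayesian computation have the form $r=c_1/c_2$, where $\pi_j=q_j/c_j$, $j=1,2$, are densities and only $q_1$ and $q_2$ can be evaluated. If $q_2>0$ wherever $q_1>0$, then

$$
r=E_2\{h(\theta)\},\qquad h=q_1/q_2, \tag{1.1}
$$

where $E_2$ denotes expectation under $\pi_2$. The average of $h$ over $n$ draws from $\pi_2$ is unbiased for $r$, but its variance can be large. Bridge sampling (Meng and Wong (1996)) is one remedy. Chen and Shao (2002) proposed another, in which the support is cut into finitely many cells and $h$ is multiplied by a constant weight on each cell. Their Theorem 2.1 identifies the best weights. Their main result, Theorem 3.1, states that these weights may be estimated without asymptotic loss in mean squared error, given an auxiliary sample of size $m$ from $\pi_1$ with $n=o(m)$. Partition weights were later used for marginal likelihoods by Wang *et al.* (2018).

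The difficulty in this theorem is that it concerns second moments, while the estimated weights involve reciprocals of empirical moments. The only earlier proof known to us is the original one. It writes the error as a random factor times a sum of four terms, replaces the factor by its almost sure limit, and states without further argument that three of the terms have second moment $o(1/n)$. These steps need additional work, since one of the three terms can have infinite second moment even when $h$ is bounded (Example 1).

There is also a general literature on combining estimators with estimated weights. Rubin and Weisberg (1975) treated weights that are independent of the estimators, which is not the case here. Lavancier and Rochet (2016) allowed dependence. Their Corollary 3.2 bounds the mean squared error in terms of an expectation involving the error of an estimated matrix, and this expectation must be controlled separately in each application.

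Our proof compares the estimator with the optimally weighted mean through one intermediate quantity. The first comparison applies the variance-reduction inequality to the *empirical* moments and then uses the variance of a binomial proportion. The second is between two convex combinations of the same sample means, and uses the standard centering device found, for instance, in Lavancier and Rochet (2016). The first comparison is what makes the proof short, and we have not seen it elsewhere. No tail bound, inverse moment or moment of $h$ beyond the second is required.

Section 2 derives the optimal weights. Section 3 contains the main theorem and its proof. Two examples are given in Section 4, and Section 5 is a brief discussion.

## 2. The optimal weights

We begin with the classical identity behind inverse-variance weighting. It is stated for arbitrary numbers because it will be applied to both population and sample moments.

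PROPOSITION 2.1. *Let $u_1,\ldots,u_k$ be real numbers, not all zero, and let $v_1,\ldots,v_k>0$. Put*

$$
t=\sum_l u_l,\qquad S=\sum_l \frac{u_l^2}{v_l},\qquad a_l^*=\frac{t\,u_l}{S\,v_l}.
$$

*Then $\sum_l a_l^*u_l=t$, and every $a$ with $\sum_l a_lu_l=t$ satisfies*

$$
\sum_l a_l^2v_l=\frac{t^2}{S}+\sum_l(a_l-a_l^*)^2v_l. \tag{2.1}
$$

*In particular,*

$$
\sum_l (a_l^*)^2v_l=\frac{t^2}{S}\le\sum_l v_l. \tag{2.2}
$$

PROOF. The first assertion is immediate. The constraint gives $\sum_l a_la_l^*v_l=t^2/S=\sum_l(a_l^*)^2v_l$, and (2.1) follows on expanding the square. For (2.2), take $a=(1,\ldots,1)$. □

Let $\theta_1,\ldots,\theta_n$ be i.i.d., and let $h$ be any real function such that $h(\theta_1)$ has mean $\mu\ne0$ and variance $\sigma^2<\infty$. For a partition $A_1,\ldots,A_k$ of the support, write

$$
\mu_l=E[h(\theta_1)1\{\theta_1\in A_l\}],\qquad b_l=E[h^2(\theta_1)1\{\theta_1\in A_l\}].
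$$

Cells with $b_l=0$ contribute nothing and are omitted. The partition-weighted mean

$$
\hat E_a(h)=\frac1n\sum_{i=1}^n\sum_l a_lh(\theta_i)1\{\theta_i\in A_l\}
$$

is unbiased for $\mu$ exactly when $\sum_l a_l\mu_l=\mu$.

THEOREM 2.1 (Chen and Shao (2002)). *Among the unbiased means $\hat E_a(h)$, the variance is minimized by $a_l=\mu\mu_l/(b_l\sum_j\mu_j^2/b_j)$. The minimum is*

$$
\frac1n\left(\frac{\mu^2}{\sum_l\mu_l^2/b_l}-\mu^2\right)\le\frac{\sigma^2}{n}. \tag{2.3}
$$

PROOF. The cells are disjoint, so an unbiased $\hat E_a(h)$ has variance $(\sum_l a_l^2b_l-\mu^2)/n$. Apply Proposition 2.1 with $u_l=\mu_l$ and $v_l=b_l$, noting that $\sum_l b_l=\sigma^2+\mu^2$. □

## 3. Estimating a ratio of normalizing constants

We return to (1.1), so that $h=q_1/q_2\ge0$. We assume that

$$
b=E_2\{h^2(\theta)\}<\infty. \tag{3.1}
$$

This is the finite variance condition under which Chen and Shao (2002, Section 2) develop their method. Example 2 shows that it cannot be dropped.

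Fix a partition $A_1,\ldots,A_k$ of the support of $\pi_2$, and put $p_l=\pi_1(A_l)$ and $h_l(\theta)=h(\theta)1\{\theta\in A_l\}$. Then

$$
E_2(h_l)=rp_l,\qquad b_l=E_2(h_l^2)\ge r^2p_l^2.
$$

If $p_l=0$, then $h_l=0$ almost surely under $\pi_2$, and draws from $\pi_1$ almost surely miss $A_l$. Such a cell contributes nothing and can be merged with another. We may therefore assume that every $p_l$, and hence every $b_l$, is positive.

Given draws $\theta_{1,1},\ldots,\theta_{1,m}$ from $\pi_1$ and $\theta_{2,1},\ldots,\theta_{2,n}$ from $\pi_2$, define

$$
\hat p_l=\frac1m\sum_{i=1}^m1\{\theta_{1,i}\in A_l\},\qquad
\hat\mu_l=\frac1n\sum_{i=1}^nh_l(\theta_{2,i}),\qquad
\hat b_l=\frac1n\sum_{i=1}^nh_l^2(\theta_{2,i}).
$$

Write $\hat b=\sum_l\hat b_l$ and $\hat r(a)=\sum_l a_l\hat\mu_l$. The optimal weights and their estimates are

$$
a_{opt,l}=\frac{p_l/b_l}{\sum_jp_j^2/b_j},\qquad
\hat a_l=\frac{\hat p_l/\hat b_l}{\sum_j\hat p_j^2/\hat b_j}, \tag{3.2}
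$$

and the partition-weighted estimator is $\hat r(\hat a)$. Theorem 2.1, with $\mu_l=rp_l$, gives

$$
nE(\hat r(a_{opt})-r)^2=\frac1{\sum_lp_l^2/b_l}-r^2. \tag{3.3}
$$

The formula for $\hat a$ is undefined if some $\hat b_l$ is zero, a case that Chen and Shao leave unspecified. In that case we use the ordinary sample mean, that is, we set $\hat a=(1,\ldots,1)$. Remark 3.1 covers other conventions. For every pair of samples we then have

$$
\hat a_l\ge0,\qquad \sum_l\hat a_l\hat p_l=1,\qquad \sum_l\hat a_l^2\hat b_l\le\hat b. \tag{3.4}
$$

This is clear when $\hat a=(1,\ldots,1)$. Otherwise it is Proposition 2.1 with $u_l=\hat p_l$, $v_l=\hat b_l$ and $t=1$.

THEOREM 3.1. *Suppose that* (3.1) *holds, that the two samples are i.i.d. and independent of each other, and that $n\to\infty$ with $n=o(m)$. Then*

$$
nE(\hat r(\hat a)-\hat r(a_{opt}))^2\to0, \tag{3.5}
$$

*and consequently*

$$
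\lim_{n\to\infty}nE(\hat r(\hat a)-r)^2=\frac1{\sum_{l=1}^kp_l^2/b_l}-r^2. \tag{3.6}
$$

PROOF. The numbers $\hat w_l=\hat a_l\hat p_l$ form a probability vector, and so do the numbers $w_l=a_{opt,l}\,p_l$. We compare both estimators with

$$
\tilde r=\sum_l\hat w_l\,\frac{\hat\mu_l}{p_l}.
$$

First, $\hat r(\hat a)$ is the average of the $n$ numbers $\sum_l\hat a_lh_l(\theta_{2,i})$. Its square is at most the average of their squares, so (3.4) gives

$$
\hat r(\hat a)^2\le\sum_l\hat a_l^2\hat b_l\le\hat b. \tag{3.7}
$$

The terms $\hat a_l\hat\mu_l$ are nonnegative and add up to $\hat r(\hat a)$. Hence

$$
(\tilde r-\hat r(\hat a))^2=\Bigl\{\sum_l\hat a_l\hat\mu_l\Bigl(\frac{\hat p_l}{p_l}-1\Bigr)\Bigr\}^2
\le\hat b\,\sum_l\Bigl(\frac{\hat p_l}{p_l}-1\Bigr)^2.
$$

The two factors on the right come from different samples and are independent. Therefore

$$
nE(\tilde r-\hat r(\hat a))^2\le\frac{nb}{m}\sum_l\frac{1-p_l}{p_l}\to0. \tag{3.8}
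$$

Second, since $\sum_l(\hat w_l-w_l)=0$,

$$
\sqrt n\,(\tilde r-\hat r(a_{opt}))=\sum_l(\hat w_l-w_l)\,\sqrt n\Bigl(\frac{\hat\mu_l}{p_l}-r\Bigr). \tag{3.9}
$$

Fix $l$, and write the $l$-th term as $U_nZ_n$ with $U_n=\hat w_l-w_l$. We have $|U_n|\le1$, and $U_n\to0$ in probability by the law of large numbers, so $EU_n^2\to0$. Also, $EZ_n^2=\tau^2:=b_l/p_l^2-r^2$ for every $n$, and $Z_n$ converges in distribution to $Z\sim N(0,\tau^2)$ by the central limit theorem. For any $K>0$,

$$
U_n^2Z_n^2\le KU_n^2+Z_n^2-\min(Z_n^2,K).
$$

Thus $\limsup_nE(U_n^2Z_n^2)\le\tau^2-E\min(Z^2,K)$, which tends to zero as $K\to\infty$. It follows that (3.9) tends to zero in $L^2$.

By the triangle inequality in $L^2$, this and (3.8) give (3.5). Then (3.3) gives (3.6). □

The truncation at $K$ is the usual argument that convergence in distribution and convergence of moments together imply uniform integrability; compare Billingsley (1999, Theorem 3.6). We add two remarks, neither of which is needed for the proof.

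*Remark 3.1.* Let $F$ be the event that some $\hat b_l$ is zero, and let $M=\max\{1/\hat p_l:\hat p_l>0\}$. Theorem 3.1 remains true for any weights $a'$ that equal $\hat a$ outside $F$ and lie in $[0,M]$ on $F$. This includes reporting zero on $F$. It also includes deleting the cells with $\hat b_l=0$ from (3.2), and reporting zero if the denominator then vanishes.

Indeed, on $F$ both $\hat r(a')$ and $\hat r(\hat a)$ lie in $[0,M\hat b^{1/2}]$. By independence,

$$
E(\hat r(a')-\hat r(\hat a))^2\le E(M^2)\,E(\hat b1_F).
$$

Put $\rho=\max_l\pi_2(h_l=0)<1$. On $F$, some $h_l$ vanishes at all of $\theta_{2,2},\ldots,\theta_{2,n}$, so by symmetry

$$
E(\hat b1_F)=E\{h^2(\theta_{2,1})1_F\}\le bk\rho^{n-1}.
$$

For a binomial$(m,p)$ variable $N$, we have $N^{-2}\le6/\{(N+1)(N+2)\}$ when $N\ge1$. The binomial theorem gives $E[1/\{(N+1)(N+2)\}]\le1/(mp)^2$. Hence $E(M^2)\le6\sum_lp_l^{-2}$, and the two estimators differ in mean square by $O(\rho^{n-1})=o(1/n)$.

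*Remark 3.2.* The proof of Theorem 3.1 uses only that $(\hat p_1,\ldots,\hat p_k)$ is a probability vector, independent of the sample from $\pi_2$, with $nE(\hat p_l-p_l)^2\to0$ for each $l$. Thus, still with $n=o(m)$, the sample from $\pi_1$ may be a stationary Markov chain whose cell indicators have absolutely summable autocovariances.

## 4. Examples

In both examples, $q_2=1$ on $(0,1)$, $A_1=(0,1/2]$, $A_2=(1/2,1)$, and $c_1=c_2=r=1$.

*Example 1: The random denominators*

Let $q_1(\theta)=2\theta$. Then $(p_1,p_2)=(1/4,3/4)$ and $(b_1,b_2)=(1/6,7/6)$. The limit in (3.6) is $1/6$, against $1/3$ for the ordinary sample mean.

One of the remainders in the original proof is

$$
R_4=c_1\sum_l\frac{\hat p_l}{\hat b_l}(p_l-\hat p_l),
$$

and it is stated there that $E(R_4^2)=o(1/n)$. For $n\ge2$, consider the event that $\theta_{2,1}$ is the only draw from $\pi_2$ in $A_1$, while all draws from $\pi_1$ fall in $A_1$. This event has positive probability. On it, both $\hat b_l$ are positive and

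$$
R_4=-\frac{3n}{16\,\theta_{2,1}^2},
$$

where $\theta_{2,1}$ is conditionally uniform on $(0,1/2]$. Hence $E(R_4^2)=\infty$ for all $n\ge2$ and $m\ge1$, however empty cells are treated. On the same event, $\hat r(\hat a)=2\theta_{2,1}/n$ is bounded. The singularity comes from separating the numerator of the estimator from its denominator, which (3.7) avoids.

*Example 2: The variance condition*

One might hope that (3.6) survives when some $b_l$ is infinite, with $p_l^2/b_l$ read as zero. It need not. Let $K_j=2^{8^j}$ for $j\ge1$. Let $q_1=1$ on $A_1$, let $q_1=K_j$ on disjoint subintervals of $A_2$ of lengths $2^{-j-1}/K_j$, and let $q_1=0$ elsewhere. Then $p_1=p_2=b_1=1/2$ and $b_2=\infty$, so the right side of (3.6) would be 1.

Take $n=K_{j+1}=K_j^8$ and any $m\ge n$, and let $j\to\infty$. The probability that some observed value of $h$ exceeds $K_j$ is at most $2^{-j-1}$. The function $h_2\,1\{h\le K_j\}$ has mean $1/2-2^{-j-1}$ and variance at most $K_j^2$. Chebyshev's inequality therefore gives

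$$
\frac{\hat\mu_1}{\hat p_1}=1+O_P(K_j^{-4}),\qquad
\frac{\hat\mu_2}{\hat p_2}=1-2^{-j}+O_P(K_j^{-3}).
$$

With probability tending to one, $0<\hat b_2\le K_j^2$, and $\hat p_1^2/(\hat p_2^2\hat b_1)\to2$ in probability. Thus $\hat w_2\ge1/(3K_j^2)$ with probability tending to one. Since $\hat r(\hat a)=\sum_l\hat w_l\hat\mu_l/\hat p_l$, we obtain

$$
\sqrt n\,(\hat r(\hat a)-1)\le-\tfrac13\,2^{-j}K_j^2+O_P(K_j),
$$

which tends to $-\infty$ in probability. So $nE(\hat r(\hat a)-r)^2\to\infty$ along this sequence.

## 5. Discussion

One inequality, (2.2), serves two purposes. For the population moments, it says that optimal weighting does not increase the variance. For the empirical moments, it gives the bound (3.7), which does not involve the auxiliary sample. The error from that sample then factors out by independence, and what remains is a convex combination of sample means with consistent weights.

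As in Chen and Shao's theorem, the partition is fixed and the draws from $\pi_2$ are independent. We have not treated partitions that are chosen from the data or that grow with $n$.
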